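\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}

\title{\LARGE \bf A Short Proof of the Exact Linear Convergence of Newton Tracking for Decentralized Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
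\maketitle

\begin{abstract}
This paper revisits Newton tracking, a second-order method of Zhang, Ling and So for minimizing a sum of strongly convex functions over a network. Their main theorem says that a weighted primal-dual error shrinks by an explicit factor at every iteration. We give a short, self-contained proof under the same hypotheses and in the same norm. The error is expanded once, a difference of two squares appears, and each square is estimated by the Cauchy--Schwarz inequality. No Taylor remainder, saddle-point inequality or tuning parameter is needed. The resulting factor is simpler and strictly smaller than the original one.
\end{abstract}

\section{INTRODUCTION}
Suppose that the $n\ge2$ nodes of a connected undirected network cooperate to compute
\begin{equation}\label{problem}
x^*=\arg\min_{x\in\mathbb{R}^p}~\sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ knows the smooth and strongly convex function $f_i:\mathbb{R}^p\to\mathbb{R}$, and messages travel only along edges. A typical example is fitting one model to data that are stored on many machines.

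Several first-order methods, among them EXTRA \cite{extra} and gradient tracking \cite{quli}, converge linearly to $x^*$ with a constant step size. For the primal-dual gradient method, Alghunaim and Sayed \cite{as} gave a concise proof of linear convergence. They square the primal and dual error recursions and add them, so that the cross terms cancel and a negative term in the dual error is left over. Their argument is written for a constant scalar step size.

Second-order methods replace this scalar by a matrix that changes at every iteration, and their analyses are longer. The analysis of ESOM \cite{esom} views the method as a perturbed proximal method of multipliers and controls the perturbation through a Taylor remainder. The analysis of INDO \cite{indo} follows the same plan. Zhang, Ling and So \cite{zls} introduced Newton tracking and proved its linear convergence along similar lines, and their journal article \cite{zlsj} adds a complexity bound near the optimum. Wu and Lu \cite{wulu} obtain linear rates for a general approximate method of multipliers, which includes an iteration of the same form.

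In this paper, we prove \cite[Theorem~1]{zls} directly and with a better constant. The algorithm, its primal-dual form, the norm and the parameter condition all come from \cite{zls}. The idea of reading the dual decrease off an expanded square comes from \cite{as}. The step that we add is a splitting of the Newton equation, which makes this idea work in a fixed norm although the Hessian varies.

\textbf{Notations.} We write $I_n$, $I_p$ and $\bI$ for the identity matrices of orders $n$, $p$ and $np$, and $1_n$ for the vector of $n$ ones. The norm $\|\cdot\|$ is Euclidean, and $\|\by\|_{\mathbf{M}}^2=\langle\by,\mathbf{M}\by\rangle$ for $\mathbf{M}\succeq0$. The extreme eigenvalues of $\mathbf{M}$ are $\lambda_{\min}(\mathbf{M})$ and $\lambda_{\max}(\mathbf{M})$, and its least positive eigenvalue is $\hat\lambda_{\min}(\mathbf{M})$.

\section{Problem Formulation and Algorithm}
This section recalls the setting and the method of \cite{zls}.

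\subsection{Problem Formulation}
Give node $i$ a variable $x_i\in\mathbb{R}^p$, and put $\bx=[x_1;\ldots;x_n]$ and $f(\bx)=\sum_{i=1}^n f_i(x_i)$. The network enters through a mixing matrix $W\in\mathbb{R}^{n\times n}$, whose off-diagonal entries are supported on the edges.

\begin{assumption}\label{asW}
The entries of $W$ are nonnegative, $W=W^T$, $W1_n=1_n$, and $\ker(I_n-W)=\operatorname{span}(1_n)$.
\end{assumption}

The eigenvalues of such a matrix lie in $[-1,1]$. With $\bW=W\otimes I_p$, we may therefore define
\[
\bB\triangleq(\bI-\bW)^{\frac12},\qquad \hat\lambda\triangleq\hat\lambda_{\min}(\bI-\bW).
\]
The kernel of $\bB$ consists of the vectors with $x_1=\cdots=x_n$. Hence \eqref{problem} amounts to minimizing $f(\bx)$ subject to $\bB\bx=\mathbf{0}$, and the solution is $\bx^*=[x^*;\ldots;x^*]$.

\subsection{The Newton Tracking Algorithm}
Given parameters $\alpha,\epsilon>0$, let
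\[
\bS\triangleq\alpha(\bI-\bW)=\alpha\bB^2,\qquad \bH^t\triangleq\nabla^2f(\bx^t)+\epsilon\bI .
\]
Starting from $\bx^0=\mathbf{0}$ and $\bu^0=(\bH^0)^{-1}\nabla f(\mathbf{0})$, Newton tracking iterates
\begin{align}
\bx^{t+1}={}&\bx^t-\bu^t,\label{ntx}\\
\bH^{t+1}\bu^{t+1}={}&\bH^t\bu^t+\nabla f(\bx^{t+1})-\nabla f(\bx^t)\nonumber\\
&+\bS(2\bx^{t+1}-\bx^t).\label{ntu}
\end{align}

\section{Connections with Existing Approaches}
We first derive the primal-dual form in which the theorem is stated, and then explain where our argument departs from earlier ones.

\subsection{Connection with Primal-dual Algorithms}
Define the dual sequence by $\bv^0=\mathbf{0}$ and
\begin{equation}\label{dual}
\bv^{t+1}=\bv^t+\alpha\bB\bx^{t+1}.
\end{equation}
Then, for every $t\ge0$,
\begin{equation}\label{newton}
\bH^t\bu^t=\nabla f(\bx^t)+\bB\bv^t+\bS\bx^t.
\end{equation}
Indeed, both sides equal $\nabla f(\mathbf{0})$ at $t=0$. From $t$ to $t+1$, the right side changes by $\nabla f(\bx^{t+1})-\nabla f(\bx^t)+\bS\bx^{t+1}+\bS(\bx^{t+1}-\bx^t)$, and by \eqref{ntu} so does the left side. Equations \eqref{ntx}, \eqref{dual} and \eqref{newton} are the primal-dual iteration of \cite{zls}.

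\subsection{Connection with Earlier Convergence Proofs}
The proof in \cite{zls} works at the new point $\bx^{t+1}$. Since the algorithm evaluates the gradient at $\bx^t$, a remainder appears, and two lemmas are devoted to it. A descent inequality is then obtained from function values and the saddle-point property. That inequality has no term in the dual error, so a second argument bounds the dual error by the step, the remainder and the primal error. Finally, the coefficients of the two estimates, which involve three auxiliary parameters, are matched.

We stay at the current point $\bx^t$, as in \cite{as}. The obstacle is that the cancellation used there would now take place in a norm depending on $\bH^t$, whereas the theorem concerns a fixed norm. It turns out that working in the fixed norm costs just one cross term, which involves $\nabla^2f(\bx^t)(\bx^t-\bx^*)$. We absorb it by adding and subtracting this vector in \eqref{newton}. The primal and dual decreases then come out of the same computation.

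\section{Convergence Analysis}
The hypothesis on the objective is that of \cite{zls}.

\begin{assumption}\label{asf}
Each $f_i$ is twice differentiable, and there are constants $0<\mu_f\le L_f<\infty$ such that $\mu_fI_p\preceq\nabla^2f_i(x)\preceq L_fI_p$ for all $i$ and all $x\in\mathbb{R}^p$.
\end{assumption}

Since $\sum_i\nabla f_i(x^*)=0$, the vector $\nabla f(\bx^*)$ is orthogonal to $\ker\bB$. So exactly one $\bv^*$ in the range of $\bB$ satisfies
\begin{equation}\label{kkt}
\nabla f(\bx^*)+\bB\bv^*=\mathbf{0}.
\end{equation}
This is the multiplier used in \cite{zls}. As there, put $\zeta^t=[\bx^t;\bv^t]$, $\zeta^*=[\bx^*;\bv^*]$, $\bQ=\epsilon\bI-\bS$ and $\bG=\operatorname{diag}(\bQ,\frac1\alpha\bI)$, and measure the error by
\[
V_t\triangleq\|\zeta^t-\zeta^*\|_{\bG}^2=\|\bx^t-\bx^*\|_{\bQ}^2+\tfrac1\alpha\|\bv^t-\bv^*\|^2 .
\]

We will twice use the inequality
\begin{equation}\label{cs}
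\frac{\|\by+\bz\|^2}{\epsilon}\le\frac{\|\by\|^2}{r}+\frac{\|\bz\|^2}{s}
\qquad(r,s>0,\ r+s\le\epsilon).
\end{equation}
It holds because $(\|\by\|+\|\bz\|)^2\le(r+s)(\|\by\|^2/r+\|\bz\|^2/s)$ by Cauchy--Schwarz.

The second assertion of the following theorem is \cite[Theorem~1]{zls}.

\begin{theorem}\label{main}
Let Assumptions \ref{asW} and \ref{asf} hold, and suppose that
\[
q\triangleq\lambda_{\min}(\bQ)=\epsilon-\alpha\lambda_{\max}(\bI-\bW)>\frac{4L_f^2}{\mu_f}.
\]
Put $\delta\triangleq1-4L_f^2/(\mu_fq)\in(0,1)$. Then, for every $t\ge0$,
\begin{equation}\label{rate}
V_{t+1}\le(1-\rho)V_t,\qquad \rho\triangleq\frac{\min\{\mu_f,\ \delta\alpha\hat\lambda\}}{\epsilon}.
\end{equation}
In particular, $V_{t+1}\le V_t/(1+\delta')$ for all $\beta,\phi>1$, where
\begin{align}
\delta'=\min\Bigg\{&\frac{\mu_f\delta}{(1+\delta)\Big[\epsilon+\frac{\beta\phi L_f^2}{\alpha\hat\lambda}\Big]},\nonumber\\
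&\frac{\alpha\delta^2q\hat\lambda}{\frac{\beta\epsilon^2}{\beta-1}+\frac{\beta\phi(2L_f+\alpha\lambda_{\max}(\bI-\bW))^2}{\phi-1}}\Bigg\}.\label{old}
\end{align}
\end{theorem}

\begin{IEEEproof}
Fix $t$. Write $\bu=\bu^t$, $\bN=\nabla^2f(\bx^t)$, $\bH=\bN+\epsilon\bI$, and
\[
\tx=\bx^t-\bx^*,\quad \tv=\bv^t-\bv^*,\quad \bg=\nabla f(\bx^t)-\nabla f(\bx^*).
\]
Assumption~\ref{asf} and the mean value theorem give
\begin{equation}\label{basic}
\langle\bg,\tx\rangle\ge\mu_f\|\tx\|^2,\qquad \|\bg\|,\ \|\bN\tx\|\le L_f\|\tx\|.
\end{equation}
By \eqref{newton}, \eqref{kkt} and $\bB\bx^*=\mathbf{0}$, we have $\bH\bu=\bg+\bB\tv+\bS\tx$. We split this as
\begin{equation}\label{split}
\bH\bu=\underbrace{(\bg+\bN\tx+\bS\tx)}_{\triangleq\,\ba}+\underbrace{(\bB\tv-\bN\tx)}_{\triangleq\,\bb}.
\end{equation}

\textbf{Step 1.} We expand $V_{t+1}$. By \eqref{ntx} and \eqref{dual}, the new errors are $\tx-\bu$ and $\tv+\alpha\bB(\tx-\bu)$. Since $\bQ+\alpha\bB^2=\epsilon\bI$,
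\[
V_{t+1}=\epsilon\|\tx-\bu\|^2+2\langle\bB\tv,\tx-\bu\rangle+\tfrac1\alpha\|\tv\|^2 .
\]
Subtract $V_t=\epsilon\|\tx\|^2-\|\tx\|_{\bS}^2+\frac1\alpha\|\tv\|^2$, and then use \eqref{split} in the form $\bB\tv-\epsilon\bu=\bN\bu-\bg-\bS\tx$:
\begin{align}
V_{t+1}-V_t&=\|\tx\|_{\bS}^2+2\langle\bB\tv-\epsilon\bu,\tx\rangle+\langle\epsilon\bu-2\bB\tv,\bu\rangle\nonumber\\
&=-2\langle\bg,\tx\rangle-\|\tx\|_{\bS}^2+\langle\epsilon\bu-2\bb,\bu\rangle.\label{identity}
\end{align}
Because $\epsilon\bI\preceq\bH\preceq(\epsilon+L_f)\bI$, the last term is at most a difference of two squares:
\begin{align}
\langle\epsilon\bu-2\bb,\bu\rangle&\le\langle\bH\bu-2\bb,\bu\rangle=\langle\ba-\bb,\bH^{-1}(\ba+\bb)\rangle\nonumber\\
&=\|\ba\|_{\bH^{-1}}^2-\|\bb\|_{\bH^{-1}}^2\nonumber\\
&\le\frac{\|\ba\|^2}{\epsilon}-\frac{\|\bb\|^2}{\epsilon+L_f}.\label{squares}
\end{align}

\textbf{Step 2.} We estimate each square by \eqref{cs} and \eqref{basic}. For $\ba$, take the weights $q$ and $\epsilon-q=\lambda_{\max}(\bS)>0$. Since $4L_f^2/q=(1-\delta)\mu_f$,
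\begin{align}
\frac{\|\ba\|^2}{\epsilon}&\le\frac{\|\bg+\bN\tx\|^2}{q}+\frac{\|\bS\tx\|^2}{\lambda_{\max}(\bS)}\nonumber\\
&\le(1-\delta)\mu_f\|\tx\|^2+\|\tx\|_{\bS}^2.\label{bounda}
\end{align}
For $\bB\tv=\bb+\bN\tx$, take the weights $\delta(\epsilon+L_f)$ and $L_f^2/\mu_f$. Their sum is at most $\epsilon$, because $\delta L_f+L_f^2/\mu_f\le4L_f^2/\mu_f=(1-\delta)q\le(1-\delta)\epsilon$. After multiplying by $\delta$, we get
\begin{equation}\label{boundb}
\frac{\delta}{\epsilon}\|\bB\tv\|^2\le\frac{\|\bb\|^2}{\epsilon+L_f}+\delta\mu_f\|\tx\|^2.
\end{equation}
Adding \eqref{identity}--\eqref{boundb} and using $\langle\bg,\tx\rangle\ge\mu_f\|\tx\|^2$ leaves
\begin{equation}\label{descent}
V_{t+1}\le V_t-\mu_f\|\tx\|^2-\frac{\delta}{\epsilon}\|\bB\tv\|^2.
\end{equation}

\textbf{Step 3.} We read off the rate. By \eqref{dual} and the choice of $\bv^*$, the vector $\tv$ lies in the range of $\bB$, so $\|\bB\tv\|^2\ge\hat\lambda\|\tv\|^2$. Also $\|\tx\|^2\ge\|\tx\|_{\bQ}^2/\epsilon$. Thus \eqref{descent} gives \eqref{rate}.

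In \eqref{old}, the first fraction has numerator below $\mu_f$ and denominator above $\epsilon$. The second has numerator below $\delta\alpha\hat\lambda\epsilon$ and denominator above $\epsilon^2$. Hence $\delta'<\rho$, and $1-\rho<1-\delta'<1/(1+\delta')$.
\end{IEEEproof}

Since $\bQ\succeq q\bI$, Theorem~\ref{main} yields $\|\bx^t-\bx^*\|^2\le(1-\rho)^tV_0/q$. The two entries of $\rho$ show separately the effects of curvature and of network connectivity. We close with two remarks, which are not needed for the theorem.

\begin{remark}
The proof uses only that $\bN$ is symmetric with $0\preceq\bN\preceq L_f\bI$. Theorem~\ref{main} therefore remains true if the Hessian in $\bH^t$ is replaced, at each iteration, by any matrix with these properties. Examples are the diagonal of the Hessian and a Hessian computed at an earlier iterate.
\end{remark}

\begin{remark}
The constant $\rho$ in \eqref{rate} cannot be replaced by any number larger than $\min\{2\mu_f,\alpha\hat\lambda\}/\epsilon$. It is thus within a factor of two of the best one-step constant whenever $q\ge8L_f^2/\mu_f$. To see this, take $p=1$ and $f_i(x)=\frac{\mu_f}{2}(x-c_i)^2$. If $c=1_n$, then $\bv^*=\bv^1=\mathbf{0}$ and $V_1/V_0=\epsilon^2/(\epsilon+\mu_f)^2\ge1-2\mu_f/\epsilon$. If $c$ is an eigenvector of $I_n-W$ for $\hat\lambda$, then at $t=0$ we have $\tx=\mathbf{0}$, and $\tv$ is a nonzero multiple of $c$. In this case \eqref{identity} gives
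\[
V_1-V_0=\epsilon\|\bu\|^2-2\langle\bB\tv,\bu\rangle\ge-\frac{\|\bB\tv\|^2}{\epsilon}=-\frac{\alpha\hat\lambda}{\epsilon}V_0 .
\]
\end{remark}

\section{CONCLUSIONS}
We derived the linear convergence theorem of Zhang, Ling and So from one expansion of the primal-dual error and two uses of the Cauchy--Schwarz inequality. Splitting the Newton equation as in \eqref{split} removes the need to compare the quadratic model with the objective at the new iterate. The argument covers the whole parameter range of the original theorem, improves its contraction factor, and applies unchanged to positive semidefinite Hessian approximations bounded by $L_f$.

\begin{thebibliography}{9}

\bibitem{extra}
W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, pp.~944--966, 2015.

\bibitem{quli}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp.~1245--1260, 2018.

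\bibitem{as}
S.~A. Alghunaim and A.~H. Sayed, ``Linear convergence of primal-dual gradient methods and their performance in distributed optimization,'' arXiv:1904.01196, 2019.

\bibitem{esom}
A.~Mokhtari, W.~Shi, Q.~Ling, and A.~Ribeiro, ``A decentralized second-order method with exact linear convergence rate for consensus optimization,'' arXiv:1602.00596, 2016.

\bibitem{indo}
D.~Jakoveti\'c, N.~Kreji\'c, and N.~Krklec Jerinki\'c, ``A Hessian inversion-free exact second order method for distributed consensus optimization,'' arXiv:2204.02690, 2022.

\bibitem{zls}
J.~Zhang, Q.~Ling, and A.~M.-C. So, ``A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization,'' arXiv:2008.10157, 2020.

\bibitem{zlsj}
J.~Zhang, Q.~Ling, and A.~M.-C. So, ``A Newton tracking algorithm with exact linear convergence for decentralized consensus optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~7, 2021.

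\bibitem{wulu}
X.~Wu and J.~Lu, ``A unifying approximate method of multipliers for distributed composite optimization,'' arXiv:2009.12732, 2020.

\end{thebibliography}
\end{document}
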